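\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Differentially Private SVRG Revisited: Simpler and Self-Contained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simple proof of the main result of Wang, Ye and Xu \cite{WYX}: the privacy and utility of DP-SVRG for smooth convex losses with a possibly non-smooth regularizer. For privacy, we bound the moments of the subsampled Gaussian mechanism using the fact that its privacy loss is a Lipschitz function. No series expansion, tail estimate or case analysis is needed. For utility, we note that the algorithm is unchanged when linear terms are moved from the losses into the regularizer, after which it is enough to expand one square. The same two lemmas cover DP-SVRG++ in the non-strongly convex case. The proofs use no result from the literature on privacy or variance reduction.
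\end{abstract}

\section{Introduction}
A model trained on personal records can reveal those records. Differential privacy (DP) \cite{DMNS} limits this risk, and Empirical Risk Minimization (ERM) is a basic task on which to measure its cost in accuracy and running time.

\paragraph{Problem Setting}
For a dataset $D=(z_1,\dots,z_n)$, a convex loss $f$ and a convex regularizer $r$, we want to minimize
\[
F^r(x)=F(x)+r(x),\qquad F(x)=\frac1n\sum_{i=1}^n f(x,z_i),
\]
over $x\in\R^p$ under differential privacy. The utility of an output $x$ is its expected excess risk $\E[F^r(x)]-F^r(x_*)$, where $x_*$ is a minimizer. The gradient complexity is the number of evaluations of $\nabla f$.

\medskip
Noise can be added to the output or the objective \cite{CMS}, or to the gradients \cite{BST}. Wang, Ye and Xu \cite{WYX} added it to variance-reduced gradients. Their main result (Theorems 4.1 and 4.2 there) concerns $L$-smooth Lipschitz losses and a $\mu$-strongly convex objective. It states that, for a specified range of $\epsilon$, DP-SVRG is $(\epsilon,\delta)$-private and has excess risk $\tilde O(p/(n^2\epsilon^2\mu))$ after $\tilde O(n+L/\mu)$ gradients. Their Theorems 4.3 and 4.4 are the counterpart without strong convexity.

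We prove all four theorems, for the same algorithms, from two short lemmas. Lemma \ref{lem:mix} handles subsampling and Lemma \ref{lem:epoch} handles optimization. The statements are in Section 4, numbered as in \cite{WYX}, and the complete proofs are in Appendix A.1--A.3.

\section{Related Work}
Table \ref{tab} compares the arguments available for the two halves of the result.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|p{0.64\textwidth}|}
\hline
Part & Reference & Method\\
\hline
Privacy & \cite{Abadi}, used in \cite{WYX} & Binomial expansion, with estimates for the higher terms\\
 & \cite{WBK} & Binomial expansion, with auxiliary three-distribution divergences\\
 & \cite{MTZ} & Reduction to one dimension, comparison of the two directions of the divergence, split integral, three cases for the tail\\
 & \cite{BEBP} & Taylor expansion in the sampling rate, with remainder bounds\\
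 & \textbf{This paper} & Lipschitz continuity of the privacy loss, Jensen's inequality\\
\hline
Utility & \cite{XZ}, used in \cite{WYX} & Gradient mapping inequality, auxiliary full-gradient step\\
 & \cite{AY,FL} & Three-point inequality, descent inequality between iterates, absorption of a correlated error term\\
 & \textbf{This paper} & Normalization, expansion of one square\\
\hline
\end{tabular}
\caption{Comparison with previous proofs of the two ingredients.}\label{tab}
\end{table}

The privacy proof in \cite{WYX} divides the noise between the sampled term and the full gradient, and then applies the moments accountant of Abadi et al.\ \cite{Abadi} (see also \cite{Mironov}). We keep this outline. Its difficult step is a moment bound for the subsampled Gaussian that is quadratic in the sampling rate, which \cite{WYX} takes from \cite[Lemma 3]{Abadi}. That lemma, like \cite{MTZ}, concerns adding or removing a record under Poisson sampling. DP-SVRG calls for replacing a record under fixed-size sampling, which is treated in \cite{BDRS,WBK,BEBP}. The closest earlier statement to Lemma \ref{lem:mix} is that of Bun et al.\ \cite{BDRS}, which is useful over a wider range of moments. Our contribution is the proof, which we have not seen elsewhere. It starts from Tweedie's formula for the score of a Gaussian mixture \cite{Efron}. Polyanskiy and Wu \cite{PW} combined such score bounds with couplings to compare entropies.

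SVRG is due to Johnson and Zhang \cite{JZ}, its proximal version to Xiao and Zhang \cite{XZ}, and SVRG++ to Allen-Zhu and Yuan \cite{AY}. The shortest earlier analysis of the proximal version that we know uses the one-step estimate of \cite{AY}; see \cite{FL} for a recent account. We show that the simpler computation of \cite{JZ}, made for $r=0$, already handles every regularizer with the same contraction factor. Subtracting the tangent at $x_*$ from each loss is used in \cite{JZ,XZ} to bound the variance, and related shifts are used in \cite{ZSC} to design algorithms. Comparing a proximal step directly with $x_*$ is standard for bounds on distances \cite{SAGA,GHR}, and charging $r$ at the new point is familiar from \cite{COMID}. The potential across epochs in Appendix A.3 follows \cite{AY}.

Output perturbation also gives fast private ERM \cite{ZZMW,LR}. Those results concern other algorithms and do not imply the theorems considered here.

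\section{Preliminaries}
\paragraph{Notations:}
Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $f_i=f(\cdot,z_i)$. The regularizer is proper, closed and convex, so it may include the indicator of a closed convex constraint set. We assume that a minimizer $x_*$ exists. The regularizer, the initial point $\tilde x_0\in\dom r$ and all parameters are fixed independently of the records. We let $\Delta$ be a fixed upper bound on $F^r(\tilde x_0)-F^r(x_*)$. As in \cite{WYX}, $O(\cdot)$ treats $\Delta$ and $\|\tilde x_0-x_*\|$ as constants.

\begin{definition}[Lipschitz and Smooth Loss]
A differentiable loss is $G$-Lipschitz if $\|\nabla f(x,z)\|\le G$ for all $z$ and all $x\in\dom r$. It is $L$-smooth if $\nabla f(\cdot,z)$ is $L$-Lipschitz on $\R^p$ for all $z$.
\end{definition}

An $L$-smooth function $g$ satisfies $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$. If also $g\ge0$, the choice $y=x-\nabla g(x)/L$ gives
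\begin{equation}\label{eq:self}
\|\nabla g(x)\|^2\le 2Lg(x).
\end{equation}

\begin{definition}[Differential Privacy]
Let $\epsilon>0$ and $0<\delta<1$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$, whenever $D'$ is obtained from $D$ by replacing one record.
\end{definition}

\begin{definition}[Moments of the Privacy Loss]
For positive probability densities $P,Q$ and real $\lambda>0$, let $M_\lambda(P,Q)=\int P\,(P/Q)^\lambda$.
\end{definition}

We write
\[
\ell=\max\{\ln(1/\delta),\ \epsilon/2\}.
\]
In the usual range $\epsilon\le2\ln(1/\delta)$, this is the factor $\ln(1/\delta)$ of \cite{WYX}. The proof there tacitly needs $\epsilon=O(\ln(1/\delta))$, and outside that range the statement with $\ln(1/\delta)$ is false (Appendix A.4). Using $\ell$ covers both ranges.

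\section{Differentially Private SVRG with Convex Loss Function}
Throughout, the loss is convex, $G$-Lipschitz and $L$-smooth. We fix any constant $c_1>0$ and any constant $c\ge\max\{1792,\,192c_1\}$. Both methods of \cite{WYX} repeat the routine in Algorithm 1, where $\prox_{\eta r}(y)=\arg\min_x\{\frac12\|x-y\|^2+\eta r(x)\}$. One call costs $n+2k$ gradients.

\begin{algorithm}[h]
\caption{Epoch$(x_0,\tilde x,k)$, with step size $\eta>0$ and noise level $\sigma$}
\begin{algorithmic}[1]
\State Compute $\nabla F(\tilde x)$
\For{$t=1,\dots,k$}
\State Draw $i$ uniformly from $[n]$ and $u\sim\mathcal N(0,\sigma^2I_p)$, independently
\State $v=\nabla f_i(x_{t-1})-\nabla f_i(\tilde x)+\nabla F(\tilde x)+u$
\State $x_t=\prox_{\eta r}(x_{t-1}-\eta v)$
\EndFor
\State \Return $(\bar x,x_k)$, where $\bar x=\frac1k\sum_{t=1}^kx_t$
\end{algorithmic}
\end{algorithm}

\subsection{Strongly convex case}
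\textbf{DP-SVRG} computes $(\tilde x_s,y_s)=\text{Epoch}(\tilde x_{s-1},\tilde x_{s-1},m)$ for $s=1,\dots,T$ and outputs $\tilde x_T$.

\begin{theorem}\label{thm:priv}
If $\epsilon\le c_1Tm/n^2$, then DP-SVRG is $(\epsilon,\delta)$-differentially private for
\begin{equation}\label{eq:sigma}
\sigma^2=c\,\frac{G^2Tm\,\ell}{n^2\epsilon^2},
\end{equation}
and for every larger $\sigma$.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:util}
Let $F^r$ be $\mu$-strongly convex. Suppose that $\eta\le\frac1{6L}$ and
\begin{equation}\label{eq:cond}
\frac1{\eta(1-2\eta L)\mu m}+\frac{2\eta L}{1-2\eta L}\le\frac12 .
\end{equation}
Then for all $T$ and $\sigma$, DP-SVRG satisfies
\begin{equation}\label{eq:sc}
\E[F^r(\tilde x_T)]-F^r(x_*)\le2^{-T}\Delta+2\eta p\sigma^2 .
\end{equation}
In particular, take $\eta=\Theta(1/L)$, $m=\Theta(L/\mu)$, $\sigma$ as in \eqref{eq:sigma}, and $T=\big\lceil\log_2\big(2+\frac{\Delta n^2\epsilon^2\mu}{pG^2\ell}\big)\big\rceil$. Then
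\[
\E[F^r(\tilde x_T)]-F^r(x_*)=O\left(\frac{pG^2\ell}{n^2\epsilon^2\mu}\,\log\Big(2+\frac{n^2\epsilon^2\mu}{pG^2\ell}\Big)\right),
\]
and the gradient complexity is $O\big((n+\frac L\mu)T\big)$.
\end{theorem}

\begin{remark}
The hypotheses in \cite{WYX} are $\eta\le\frac1{12L}$ and $\frac1{\eta(1-8\eta L)\mu m}+\frac{8L\eta(m+1)}{m(1-8L\eta)}<\frac12$. They imply \eqref{eq:cond} term by term, so every choice of parameters allowed there is covered. Up to lower-order logarithms, the factor $T$ is written there as $\log n$ in the risk and as $\log(n\epsilon\mu/p)$ in the complexity. One choice satisfying \eqref{eq:cond} is $\eta=\frac1{10L}$ and $m=\lceil50L/\mu\rceil$.
\end{remark}

\subsection{Non-strongly convex case}
\textbf{DP-SVRG++} sets $y_0=\tilde x_0$, computes $(\tilde x_s,y_s)=\text{Epoch}(y_{s-1},\tilde x_{s-1},2^sm)$ for $s=1,\dots,T$, and outputs $\tilde x_T$.

\begin{theorem}\label{thm:priv2}
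If $\epsilon\le c_12^Tm/n^2$, then DP-SVRG++ is $(\epsilon,\delta)$-differentially private for
\begin{equation}\label{eq:sigma2}
\sigma^2=2c\,\frac{G^22^Tm\,\ell}{n^2\epsilon^2},
\end{equation}
and for every larger $\sigma$.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:util2}
If $\eta\le\frac1{6L}$, then for all $m$, $T$ and $\sigma$, DP-SVRG++ satisfies
\begin{equation}\label{eq:nsc}
\E[F^r(\tilde x_T)]-F^r(x_*)\le2^{-T}\Big(\Delta+\frac{\|\tilde x_0-x_*\|^2}{\eta m}\Big)+2\eta p\sigma^2 .
\end{equation}
In particular, take $\eta=\frac1{13L}$, $m=\Theta(L)$, $\sigma$ as in \eqref{eq:sigma2}, and $T=\max\big\{0,\big\lceil\log_2\frac{n\epsilon}{G\sqrt{p\ell}}\big\rceil\big\}$. Then the expected excess risk is $O\big(\frac{G\sqrt{p\ell}}{n\epsilon}\big)$ and the gradient complexity is $O\big(\frac{nL\epsilon}{G\sqrt{p\ell}}+nT\big)$.
\end{theorem}

\section{Discussions}
Lemma \ref{lem:mix} holds for all real orders $\lambda>0$, all sampling rates and all noise levels, and it treats the two datasets symmetrically. It may therefore be convenient for other noisy gradient methods. We have not optimized its constants, and the accountants of \cite{MTZ,BEBP} are better suited to calibrating noise in practice.

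The condition $\epsilon\le c_1Tm/n^2$ is part of the original theorem, and it is restrictive. Remark 4.1 of \cite{WYX} suggests that a logarithmic increase in the noise removes it. Appendix A.4 shows that this is not so in general. The results in Sections 5 and 6 of \cite{WYX} concern separate, full-gradient algorithms and are not treated here.

\appendix
\section{Details and proofs}

\subsection{Proof of Theorems \ref{thm:priv} and \ref{thm:priv2}}
Let $\phi_a$ be the density of $a+N$, where $N\sim\mathcal N(0,I_p)$. Given a convex set $B\subseteq\R^p$ of diameter at most $d$, a \emph{mixture} is a finite convex combination of densities $\phi_a$ with $a\in B$.

\begin{lemma}\label{lem:mix}
Let $W$ be a mixture, $a,b\in B$ and $q\in[0,1]$. Put $P=(1-q)W+q\phi_a$ and $Q=(1-q)W+q\phi_b$. Then for every $\lambda>0$,
\[
\ln M_\lambda(P,Q)\le2\lambda(\lambda+1)\,q^2d^2\,e^{(2\lambda+1)d^2}.
\]
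\end{lemma}

\begin{proof}
Any two mixtures $U,U'$ have the following properties.
\begin{itemize}
\item[(i)] \emph{$\ln(U/U')$ is $d$-Lipschitz.} Since $\nabla\phi_a(y)=(a-y)\phi_a(y)$, the point $y+\nabla\ln U(y)$ is a weighted average of the centers of $U$, and so lies in $B$. The same holds for $U'$.
\item[(ii)] \emph{If $\ln g$ is $k$-Lipschitz, then $\int gU\le e^{kd}\int gU'<\infty$.} To see this, average $g(\xi+N)\le e^{kd}g(\xi'+N)$ over $N$ and over the centers $\xi$ of $U$ and $\xi'$ of $U'$. The integrals are finite because $g$ grows at most exponentially.
\end{itemize}
Let $h=(P/Q)^\lambda$ and $M=M_\lambda(P,Q)=\int hP$. We show that $M$ exceeds $\int hQ$ by a relative amount of order $q^2$. One factor $q$ comes from $\nabla h$, and the other from $P-Q$.

Differentiating $P/W=1-q+q\phi_a/W$ gives $\nabla\ln\frac PW=q\frac{\phi_a}P\nabla\ln\frac{\phi_a}W$, and likewise for $Q$. Hence, by (i),
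\begin{equation}\label{eq:grad}
\|\nabla h\|=\lambda h\,\Big\|\nabla\ln\frac PW-\nabla\ln\frac QW\Big\|\le\lambda qd\,\Big(\frac{h\phi_a}P+\frac{h\phi_b}Q\Big).
\end{equation}
Also by (i), $\ln(h\phi_a/P)$ is $(\lambda+1)d$-Lipschitz and $\ln h$ is $\lambda d$-Lipschitz. For any $\xi\in B$, we use (ii) first to replace $\phi_\xi$ by $P$, and then to replace $\phi_a$ by $Q$:
\begin{equation}\label{eq:swap}
\int\frac{h\phi_a}P\,\phi_\xi\le e^{(\lambda+1)d^2}\int h\phi_a\le e^{(2\lambda+1)d^2}\int hQ .
\end{equation}
The same bound holds for $h\phi_b/Q$, where the first step replaces $\phi_\xi$ by $Q$. Integrating $\nabla h$ along the segment from $b+N$ to $a+N$, and applying \eqref{eq:grad} and \eqref{eq:swap}, we get
\[
M-\int hQ=q\,\E[h(a+N)-h(b+N)]\le qd\,\sup_{\xi\in B}\int\|\nabla h\|\,\phi_\xi\le\rho\int hQ,
\]
where $\rho=2\lambda q^2d^2e^{(2\lambda+1)d^2}$. Finally, $M=\int Q\,(P/Q)^{\lambda+1}$, so Jensen's inequality gives $\int hQ\le M^{\lambda/(\lambda+1)}$. Therefore $M^{1/(\lambda+1)}\le1+\rho\le e^\rho$.
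\end{proof}

\begin{proof}[Proof of the theorems]
Let $K=Tm$ for DP-SVRG and $K=2^{T+1}m$ for DP-SVRG++. In both cases there are at most $K$ inner steps, $\epsilon\le c_1K/n^2$, and $\sigma^2\ge cG^2K\ell/(n\epsilon)^2$. Put $\lambda=2\ell/\epsilon\ge1$ and $d=4\sqrt2\,G/\sigma$. By the choice of $c$,
\begin{equation}\label{eq:par}
\lambda d^2\le\frac{64n^2\epsilon}{cK}\le\min\Big\{\frac13,\ \frac{n^2\epsilon}{28K}\Big\}.
\end{equation}
At an inner step with current point $x$, generate the direction as $v=\frac\sigma{\sqrt2}(w+w')$, where
\[
w=\frac{\sqrt2}\sigma\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big)+N,\qquad w'=\frac{\sqrt2}\sigma\nabla F(\tilde x)+N',
\]
and $N,N'$ are independent standard Gaussian vectors. All iterates can be computed from the transcript of pairs $(w,w')$ without access to the data. It thus suffices to show that the transcript is private.

Fix two neighboring datasets and the transcript so far. This determines $x$ and $\tilde x$, and the next $w$ and $w'$ are independent. The two laws of $w$ are as in Lemma \ref{lem:mix}, with $q=1/n$ and $B$ the ball of radius $d/2$ about $0$. The two laws of $w'$ are Gaussians whose means are within $d/(2n)$, so the lemma applies with $q=1$ and $B$ the segment between the means. By \eqref{eq:par}, the two laws of the pair satisfy
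\[
\ln M_\lambda\le2\lambda(\lambda+1)\Big(\frac{d^2}{n^2}+\frac{d^2}{4n^2}\Big)e^{(2\lambda+1)d^2}\le\frac{5e\,\lambda^2d^2}{n^2}\le\frac{\lambda\epsilon}{2K}.
\]
The densities $\mathbf P,\mathbf Q$ of the whole transcript are products of these conditional densities. Integrating out the pairs from last to first gives $M_\lambda(\mathbf P,\mathbf Q)\le e^{\lambda\epsilon/2}$. By Markov's inequality, every event $S$ satisfies
\[
\mathbf P(S)-e^\epsilon\mathbf Q(S)\le\mathbf P\big(\mathbf P/\mathbf Q>e^\epsilon\big)\le e^{-\lambda\epsilon}M_\lambda(\mathbf P,\mathbf Q)\le e^{-\ell}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:util}}
Translate so that $x_*=0$. For the analysis only, replace
\[
f_i(x)\ \text{ by }\ f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle,\qquad
r(x)\ \text{ by }\ r(x)-r(0)+\langle\nabla F(0),x\rangle .
\]
This changes $F^r$ by a constant. It does not change the iterates: the point $x-\eta v$ moves by $\eta\nabla F(0)$, and the new proximal map first subtracts that vector from its argument. The new losses are nonnegative by convexity. The new regularizer is nonnegative by the optimality condition $-\nabla F(0)\in\partial r(0)$. So we may assume that
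\begin{equation}\label{eq:norm}
f_1,\dots,f_n\text{ and }r\text{ are nonnegative and vanish at }x_*=0 .
\end{equation}
Then $F^r$ is itself the excess risk, and $0\le F(x)\le\frac L2\|x\|^2$. Put
\[
\gamma=2\eta(1-2\eta L),\qquad\theta=\frac{2\eta L}{1-2\eta L},\qquad V(x)=\frac{\|x\|^2}\gamma-F(x).
\]
Since $\eta\le\frac1{6L}$, we have $\eta\le\gamma\le2\eta$, $\theta\le\frac12$ and $0\le V(x)\le\|x\|^2/\gamma$.

\begin{lemma}\label{lem:epoch}
Under \eqref{eq:norm}, the output of $\text{Epoch}(x_0,\tilde x,k)$ satisfies
\[
\E\Big[F^r(\bar x)+\frac{V(x_k)}k\Big]\le\theta F^r(\tilde x)+\frac{V(x_0)}k+\eta p\sigma^2 .
\]
\end{lemma}

\begin{proof}
Condition on the current point $x$, and write the next step as $y=x-\eta v$, $x_+=\prox_{\eta r}(y)$. Since $y-x_+\in\eta\,\partial r(x_+)$ and $r(0)=0$,
\[
2\eta\,r(x_+)\le2\langle y-x_+,x_+\rangle\le\|y\|^2-\|x_+\|^2 .
\]
As $r\ge0$ and $\gamma\le2\eta$, it follows that
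\begin{equation}\label{eq:prox}
V(x_+)+F^r(x_+)=\frac{\|x_+\|^2}\gamma+r(x_+)\le\frac{\|x-\eta v\|^2}\gamma .
\end{equation}
We expand this square. By convexity, $\E\langle v,x\rangle=\langle\nabla F(x),x\rangle\ge F(x)$. A variance is at most the second moment, so \eqref{eq:self} gives
\[
\E\|v\|^2\le2\E\|\nabla f_i(x)\|^2+2\E\|\nabla f_i(\tilde x)-\nabla F(\tilde x)\|^2+p\sigma^2\le4LF(x)+4LF(\tilde x)+p\sigma^2 .
\]
Hence $\E\|x-\eta v\|^2\le\|x\|^2-\gamma F(x)+\gamma\theta F(\tilde x)+\eta^2p\sigma^2$. Using $F\le F^r$ and $\eta\le\gamma$, we obtain from \eqref{eq:prox}
\[
\E[V(x_+)+F^r(x_+)]\le V(x)+\theta F^r(\tilde x)+\eta p\sigma^2 .
\]
Average over the $k$ steps. The terms in $V$ telescope, and $F^r(\bar x)\le\frac1k\sum_{t=1}^kF^r(x_t)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Strong convexity gives $V(x)\le\|x\|^2/\gamma\le\frac2{\mu\gamma}F^r(x)$. Lemma \ref{lem:epoch} with $x_0=\tilde x=\tilde x_{s-1}$ therefore yields
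\[
\E F^r(\tilde x_s)\le\Big(\frac2{\mu\gamma m}+\theta\Big)\E F^r(\tilde x_{s-1})+\eta p\sigma^2 .
\]
The factor in parentheses is the left side of \eqref{eq:cond}, so it is at most $\frac12$. Iterating proves \eqref{eq:sc}.

For the stated parameters, put $\tau=pG^2\ell/(n^2\epsilon^2\mu)$. Then $2^{-T}\Delta\le\tau$ and $2\eta p\sigma^2=2c(\eta\mu m)T\tau=O(T\tau)$. The number of gradients is $T(n+2m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:util2}}
\begin{proof}
Assume \eqref{eq:norm} again, and let $\Phi_s=\E[F^r(\tilde x_s)+V(y_s)/(2^sm)]$. Since $\theta\le\frac12$, Lemma \ref{lem:epoch} gives $\Phi_s\le\frac12\Phi_{s-1}+\eta p\sigma^2$. Together with $\E F^r(\tilde x_T)\le\Phi_T$ and $\Phi_0\le\Delta+\|\tilde x_0\|^2/(\eta m)$, this proves \eqref{eq:nsc}.

For the stated parameters, $\eta m=\Theta(1)$. Put $\tau=G\sqrt{p\ell}/(n\epsilon)$. If $\tau\ge1$, then $T=0$ and the excess risk is at most $\Delta=O(\tau)$. Otherwise $1/\tau\le2^T\le2/\tau$, and the right side of \eqref{eq:nsc} is $O(2^{-T}+2^T\tau^2)=O(\tau)$. The number of gradients is at most $nT+2^{T+2}m=O(nT+L/\tau)$.
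\end{proof}

\subsection{The conditions on $\epsilon$}
The two examples below are not used in the proofs. They explain the form of Theorem \ref{thm:priv}. In both, $p=G=1$.

\paragraph{The factor $\ell$ cannot be replaced by $\ln(1/\delta)$ for all $\epsilon$.}
Let $f(x,z)=zx$ with $z=\pm1$, $r(x)=\mu x^2/2$, $m=1$ and $T\ge n^2\epsilon/c_1$. Suppose that $\sigma^2=cT\ln(1/\delta)/(n\epsilon)^2$. As $\mu\to0$, the outputs on two neighboring datasets tend to Gaussians with variance $\eta^2T\sigma^2$ and means $2\eta T/n$ apart. A threshold at the midpoint errs with probability $\beta\le\exp\big(-\frac{\epsilon^2}{2c\ln(1/\delta)}\big)$ on either dataset. Privacy would require $1-\beta\le e^\epsilon\beta+\delta$. This fails when $\delta\le\frac12$ and $\epsilon\ge\max\{4c,3\}\ln(1/\delta)$, because then $(1+e^\epsilon)\beta\le2e^{-\epsilon}\le\frac14$.

\paragraph{The condition $\epsilon\le c_1Tm/n^2$ cannot be traded for logarithmic factors.}
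Let $f(x,z)=z\sqrt{1+x^2}$, $r(x)=x^2/2$, $\tilde x_0=1$, $T=1$, $m=2$, and fix $\eta$. Take $\epsilon=1$, $\delta=n^{-2}$ and $\sigma=\operatorname{polylog}(n)/n$, and compare $D=(0,\dots,0,1)$ with $D'=(0,\dots,0)$. With probability $1-o(n^{-2})$, both noise terms are at most $n^{-1/2}$ in absolute value. On this event $x_1=\frac1{1+\eta}+o(1)$. The second direction is then $o(1)$, unless the record $1$ is drawn at that step, in which case it tends to a nonzero constant and shifts the output by a constant. Some set of outputs therefore has probability $(1+o(1))/n$ under $D$ and $o(n^{-2})$ under $D'$. For large $n$ this violates $(1,n^{-2})$-differential privacy.

\end{document}
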